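# Hessians without the seed: sharp leakage rates for curvature coefficients in zeroth-order federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zeroth-order federated learning, a client can convey its Hessian by sending second differences along a random orthonormal frame, which the server regenerates from a shared seed. The algorithm FedZeN works in this way, and its authors argue that the transmitted scalars are of no use without the seed. In this work we determine how much these curvature coefficients reveal, for quadratic losses in high dimension $d$. The spectrum leaks one moment at a time, and the $k$-th moment becomes visible after $\Theta(d^{k-3})$ frames for $k\ge3$. Under a nondegeneracy condition, we characterize the Hellinger distance between the messages produced by two Hessians to every polynomial order in $1/d$. We also find the exact limiting power of the best eavesdropper. With $d^\gamma$ frames and non-integer $\gamma$, the minimax error for the spectral average of a continuous function converges to its best approximation error by polynomials of degree $\lfloor\gamma\rfloor+3$. Learning the spectrum to accuracy $\epsilon$ therefore takes $d^{\Theta(1/\epsilon)}$ frames without the seed, against $O(d\log(1/\epsilon))$ with it. The lower bounds allow exact observations and unlimited computation.

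## I. Introduction

Federated learning lets several clients train a common model while keeping their data local. When losses can only be evaluated, derivatives are replaced by finite differences along random directions. If all nodes generate the directions from a common seed, only scalars need to be transmitted.

Maritan, Dey and Schenato [1] use this idea to build a Newton-type method, FedZeN. Each client sends its directional curvatures along a frame sampled from the Stiefel manifold, and the server feeds them to the incremental Hessian estimator of Leventhal and Lewis [2]. Privacy is listed among the benefits, because an eavesdropper who lacks the seed does not know the directions. The eavesdropper does know their distribution, however, and sees a fresh frame in every round. We therefore ask: *what can be learned about a Hessian from its diagonals in unknown random frames, and after how many frames?*

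We briefly review the closest work. The papers [3], [4] study whether the randomness of zeroth-order gradient estimators makes the iterates private, which is a different observation model. Integral formulas for the law of the diagonal of a randomly rotated matrix are given in [5]. Meckes and Meckes [6] prove Gaussian approximations for its marginals. In our regime their Wasserstein bound covers $o(\sqrt d)$ diagonal entries of one frame, whereas we must control all $d$ entries of polynomially many frames. Chen, Li, Li and Zhang [7] learn quadratic maps from their values at hidden independent Gaussian inputs, and show that parameter recovery can need exponentially many samples for a single form. Such a lower bound does not transfer to a frame, whose directions are dependent.

Moment matching and its duality with polynomial approximation are classical in functional estimation [8], [9]. Moments also drive spectrum estimation from samples [10], sketches [11] and quantum measurements [12], [13], and paths of spectra with constant low moments appear in [11], [12]. In those problems the observer knows what was measured.

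**Contributions**:

*(i)* We characterize the Hellinger distance between the curvature messages of any two nondegenerate Hessians (Theorem 1). In particular, two such Hessians with the same first four spectral moments are indistinguishable for $o(d^2)$ frames. The server learns the whole matrix to fixed accuracy in $O(d)$ frames.

*(ii)* We compute the exact limiting trade-off between the two error probabilities of the best eavesdropper, and show that a Hermite statistic attains it (Theorem 2).

*(iii)* We find the exact limiting minimax risk for every continuous spectral average, with no nondegeneracy condition (Theorem 3).

The main technical step is a sharp Fisher information bound for the full diagonal. It combines loop equations for Haar integrals, as in [14], with Malliavin-type integration by parts [15]. The random frame itself supplies the required smoothing.

**Notation**: We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector or tensor, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random quantity. We set $\tau=\operatorname{tr}/d$, $m_l(A)=\tau(A^l)$ and $v(A)=m_2(A)-m_1(A)^2$. The Hellinger distance is given by $\mathsf H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $W_1$ is the Wasserstein distance. The standard normal distribution function is $\Phi$, the monic Hermite polynomials are $\mathrm{He}_l$, and $\mathbf 1$ is the all-ones vector. Positive constants $c,C$ may depend on fixed orders such as $k$ and on the parameter $\eta$ below, but not on $d$. We always take $d$ large in terms of these parameters.

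## II. Problem Formulation

Consider a client whose loss $f$ is quadratic with Hessian $A$. Given a frame $U=[u_1,\dots,u_d]$ and a model $x$, it sends

$$b_j=\frac{f(x+\mu u_j)-2f(x)+f(x-\mu u_j)}{\mu^2}=u_j^TAu_j,\qquad j=1,\dots,d .$$

These numbers depend on neither $x$ nor $\mu$. The same model describes the coefficients averaged over clients, with $A$ the global Hessian. It also describes any $C^2$ loss at a fixed model in the limit $\mu\to0$.

**Assumption 1** (Hidden frames). *The frames are independent and uniformly distributed. The eavesdropper observes the vectors $b^1,\dots,b^T$ from $T$ frames exactly, and nothing else.*

Let $P_A$ be the law of $b$. It depends only on the spectrum of $A$. Known bounds on the curvature allow an affine rescaling to $\|A\|\le1$. Since $\sum_jb_j=\operatorname{tr}A$, one frame reveals $m_1(A)$, so we only compare matrices with equal traces.

**Assumption 2** (Spread spectrum). *For a fixed integer $k\ge2$ and a fixed $\eta\in(0,1]$, we have $\|A\|\le1$ and*

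$$\operatorname{Han}(A):=\big(m_{i+j}(A)\big)_{0\le i,j<k}\succeq\eta I_k .$$

This holds, for example, if each of $k$ fixed disjoint closed intervals contains a fixed fraction of the eigenvalues. It implies $v(A)\ge\eta$. Most lemmas need less, and we call a symmetric matrix *regular* if $\|A\|\le4$ and $v(A)\ge\eta$.

**Remark 1.** Our results concern one stream of curvature coefficients and do not certify the whole protocol. FedZeN also transmits gradient coefficients and models. These expose gradient norms, and a convex $C^2$ function that is bounded below is determined up to a constant by the norm of its gradient [17]. Joint observation of several clients that share their frames is also outside Assumption 1.

## III. Stiefel Sampling with Hidden Frames

### A. Calculus on the rotation group

Changing the sign of a direction does not change $b$, so we take $U$ uniform on $SO(d)$. Put $M=U^TAU$, so that $b=\operatorname{diag}M$. Let $\mathcal X=\{e_ie_j^T-e_je_i^T:i<j\}$, and define

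$$\partial_XF(U)=\tfrac{d}{dt}F(Ue^{tX})\big|_{t=0},\qquad \nabla F=(\partial_XF)_{X\in\mathcal X},\qquad \mathcal L=\nabla^*\nabla=-\sum_X\partial_X^2 .$$

Then $\mathbb E\,\partial_XF=0$ and $\partial_XM=MX-XM$. The Casimir operator $\mathcal L$ commutes with every $\partial_X$. Direct expansion gives

$$\sum_XXBX=B^T-(\operatorname{tr}B)I,\qquad \sum_X\operatorname{tr}(XB)\operatorname{tr}(XB')=\operatorname{tr}(B^TB')-\operatorname{tr}(BB'). \tag{1}$$

We use two standard facts. The Poincaré inequality on $SO(d)$ (see [18, Ch. 5]), in its $L^p$ form, states that

$$\mathbb E|F-\mathbb EF|^p\le Cd^{-p/2}\,\mathbb E\|\nabla F\|^p\qquad(p\ge2\text{ fixed}). \tag{2}$$

If $\theta$ is uniform on the unit sphere of $\mathbb R^N$ and $q<N$, then [19, Lemma 2.2]

$$\mathbb P(\theta_1^2+\dots+\theta_q^2\le s)\le(eNs/q)^{q/2}. \tag{3}$$

If $F=G(M)$ and $\|A\|\le4$, then (1) gives $\|\nabla F\|\le C\|G'(M)\|_F$. By (2), the variables $b_j-m_1$, $(M^2)_{jj}-m_2$ and $M_{jl}$ for $j\ne l$ are therefore $O(d^{-1/2})$ in every fixed $L^p$.

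Define the linear map $J$ by $Jz=\nabla\langle z,b\rangle$, and put $\Gamma=J^TJ$. With $D=\operatorname{diag}(z)$,

$$(Jz)_X=\operatorname{tr}\big(X(DM-MD)\big),\qquad z^T\Gamma z=4\sum_{j<l}M_{jl}^2(z_j-z_l)^2 . \tag{4}$$

Thus $\Gamma\mathbf 1=0$, and $\|\Gamma\|\le8\|A\|^2$. Let $\omega$ be the smallest eigenvalue of $\Gamma$ on $V=\mathbf 1^\perp$.

**Lemma 1** (Nondegeneracy). *If $A$ is regular, then $\mathbb P(\omega\le t)\le(Ct)^{cd}$ for all $t>0$.*

*Proof.* Let $\beta=\eta/130$. The largest $\lceil\beta d\rceil$ eigenvalues of $A$ are at distance at least $\beta$ from the smallest $\lceil\beta d\rceil$. Otherwise all but $2\beta d$ eigenvalues lie in an interval of length $\beta$, which gives $v(A)\le\beta^2+128\beta<\eta$.

Given $u_j$, the row $(M_{jl})_{l\ne j}$ equals $\rho\theta$, where $\theta$ is uniform on the unit sphere of $\mathbb R^{d-1}$. In an eigenbasis of $A$,

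$$\rho^2=\|Au_j\|^2-(u_j^TAu_j)^2=\sum_{i<i'}u_{ji}^2u_{ji'}^2(\lambda_i-\lambda_{i'})^2 .$$

Let $0<s<1$ and $q=\lceil(d-1)/4\rceil$. Apply (3), with a union bound over $j$ and over at most $2^d$ sets of coordinates. Outside an event of probability $(Cs)^{cd}$, the following hold for every $j$:

- The vector $u_j$ has squared norm greater than $s$ on each of the two groups of eigenvectors, so $\rho^2>\beta^2s^2$.
- Fewer than $q$ coordinates of $\theta$ satisfy $\theta_l^2\le s/d$.

The pairs with $M_{jl}^2\le\beta^2s^3/d$ then form a graph of maximum degree at most $d/4$. Its Laplacian has norm at most $d/2$, while the Laplacian of the complete graph equals $dI$ on $V$. Keeping only the remaining pairs in (4) gives $\omega\ge2\beta^2s^3$. ∎

### B. Integration by parts

A *test function* is a smooth $\phi:\mathbb R^d\to\mathbb R$ that is invariant under translations along $\mathbf 1$. Every smooth function agrees with a test function on the hyperplane $\sum_jb_j=\operatorname{tr}A$. We write $\phi^{(m)}$ for the tensor of $m$-th derivatives.

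**Lemma 2** (Cost of derivatives). *Let $A$ be regular. Let $\Theta(U)\in(\mathbb R^d)^{\otimes m}$ have entries that are polynomials in $U$ of degree at most $p$, with $m,p$ fixed. Then every test function satisfies*

$$\big|\mathbb E\langle\Theta,\phi^{(m)}(b)\rangle\big|\le Cd^{m/2}\|\Theta\|_2\,\|\phi(b)\|_2 .$$

*Proof.* Since $\phi^{(m)}\in V^{\otimes m}$, we may assume that $\Theta\in V^{\otimes m}$ and $\|\Theta\|_2=1$. We restrict $J$ and $\Gamma$ to $V$.

*Step 1: polynomials.* Polynomial functions of degree at most $p$ form a translation-invariant space of dimension at most $d^C$. Its reproducing kernel is constant on the diagonal, so $\sup|F|\le d^C\|F\|_2$ on this space. Moreover,

$$\mathcal LU^{\otimes q}=-U^{\otimes q}\sum_X\big(X^{(1)}+\dots+X^{(q)}\big)^2,$$

where $X^{(i)}$ acts on the $i$-th factor. Since $\sum_XX^TX=(d-1)I$, Cauchy–Schwarz gives $\mathcal L\le p^2d$ on this space.

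*Step 2: an exact formula.* On $\{\omega>0\}$ put $R=J\Gamma^{-1}$. The chain rule gives $R^T\nabla[\psi(b)]=\psi'(b)$ for test functions $\psi$. Define $Z_m=\Theta$ and $Z_{i-1}=\nabla^*(RZ_i)$, with $R$ acting on the first tensor factor. Integrating by parts $m$ times gives

$$\mathbb E\langle\Theta,\phi^{(m)}(b)\rangle=\mathbb E[Z_0\,\phi(b)].$$

To justify this, note that $R$, the $Z_i$ and their derivatives of any fixed order are bounded pointwise by $d^C\omega^{-C}$. This follows from Step 1 and $\partial_X\Gamma^{-1}=-\Gamma^{-1}(\partial_X\Gamma)\Gamma^{-1}$. In each integration by parts, insert a Lipschitz function of $\omega/\varepsilon$ that vanishes for $\omega\le\varepsilon$ and equals one for $\omega\ge2\varepsilon$. By Lemma 1, for large $d$ the resulting error tends to zero with $\varepsilon$.

Lemma 1 and a dyadic decomposition also give a constant $t_0>0$ such that $\mathbb E[Z_0^2;\omega\le t_0]\le d^Ce^{-cd}$. It remains to bound $Z_0$ on the open set $\{\omega>t_0\}$. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $1/x$ on $[t_0,128]$. On that set, $Z_0$ equals the function $\tilde Z_0$ constructed with $\tilde R=J\chi(\Gamma)$ in place of $R$.

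*Step 3: derivatives of $\tilde R$.* For $\alpha\in\mathcal X^l$, let $\partial_\alpha$ be the corresponding iterated derivative. Call an operator-valued function $G(U)$ *tame* if, for each fixed $l\ge0$,

$$\sum_{\alpha\in\mathcal X^l}\|(\partial_\alpha G)w\|^2\le C_l\,d^l\|w\|^2\qquad\text{for all }U,w .$$

Tameness is preserved by sums and by tensoring with an identity. It is preserved by products as well: apply the Leibniz rule and sum first over the derivatives that fall on the left factor.

The identity $\sum_XX^TX=(d-1)I$ shows that $U$ and $U^T$ are tame, and hence so is $M$. By (4), $J$ and $J^T$ are built from left and right multiplication by $M$ and from constant maps of bounded norm. So $J$ and $\Gamma$ are tame.

By Duhamel's formula, $\partial_\alpha e^{it\Gamma}$ is a sum over ordered partitions of the $l$ derivatives. Each term is an integral of a product of derivatives of $\Gamma$ separated by unitary matrices. Minkowski's inequality shows that $e^{it\Gamma}$ is tame, with constants polynomial in $|t|$. Fourier inversion then shows that $\chi(\Gamma)$ and $\tilde R$ are tame.

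*Step 4: Sobolev norms.* Put

$$\|F\|_{(l)}^2=\mathbb E\langle F,(I+\mathcal L/d)^lF\rangle=\sum_{i=0}^l\binom li d^{-i}\sum_{\alpha\in\mathcal X^i}\|\partial_\alpha F\|_2^2 .$$

Step 1 gives $\|\Theta\|_{(m)}\le C$. Step 3 and the Leibniz rule give $\|\tilde RF\|_{(l)}\le C\|F\|_{(l)}$. The operator $\nabla^*$ commutes with $\mathcal L$ and has norm $\sqrt\lambda$ on the eigenspace $\mathcal L=\lambda$, so $\|\nabla^*F\|_{(l)}\le\sqrt d\,\|F\|_{(l+1)}$. Applying the last two bounds $m$ times gives $\|\tilde Z_0\|_2\le Cd^{m/2}$. Cauchy–Schwarz concludes the proof. ∎

### C. Sensitivity to the Hessian

Let $Q$ be symmetric, with $\operatorname{tr}Q=0$ and $\|Q\|\le C$. Put $W=U^TQU$ and

$$\dot P(\phi)=\tfrac{d}{ds}\mathbb E_{A+sQ}\,\phi(b)\big|_{s=0}=\mathbb E\langle\operatorname{diag}W,\phi'(b)\rangle .$$

A *monomial of degree $m$* is a formal product $F=\tau(w_1)\cdots\tau(w_n)$ of nonempty words that together contain $m$ letters $D$, $m-1$ letters $M$ and one letter $W$. It is *pure* if no word contains both $D$ and a different letter.

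With $D=\operatorname{diag}(z)$, we can write $F=\langle\Theta_F,z^{\otimes m}\rangle$, where $\Theta_F$ is a tensor product over the words. A word without $D$ contributes a bounded constant. A word $DB_1\cdots DB_p$, where the $B_i$ are possibly empty products of $M$ and $W$, contributes the tensor

$$d^{-1}(B_1)_{j_1j_2}(B_2)_{j_2j_3}\cdots(B_p)_{j_pj_1}.$$

Bounding the last entry by $\|B_p\|$ and summing squares over $j_p,\dots,j_1$ shows that its norm is at most $d^{-1/2}\prod_i\|B_i\|$. Hence

$$\|\Theta_F\|\le Cd^{-q/2}\quad\text{if $q$ words of $F$ contain $D$.} \tag{5}$$

**Lemma 3** (Loop expansion). *There are coefficients $|a_F|\le C$ such that, for every smooth $\phi$,*

$$\dot P(\phi)=\sum_{m=1}^kd^{2-m}\sum_{\substack{F\text{ pure}\\ \deg F=m}}a_F\,\mathbb E\langle\Theta_F,\phi^{(m)}(b)\rangle+d^{1-k}\sum_{\deg F=k+1}a_F\,\mathbb E\langle\Theta_F,\phi^{(k+1)}(b)\rangle . \tag{6}$$

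*If $A$ is regular, then*

$$|\dot P(\phi)|\le C\Big(\max_{2\le l\le k}d^{(3-l)/2}\,|\tau(QA^{l-1})|+d^{1-k/2}\Big)\|\phi(b)\|_2 . \tag{7}$$

*Proof.* Exponentials span a dense subspace of $C^{k+1}$ on any cube, so it suffices to prove (6) for $\phi(b)=e^{\langle z,b\rangle}$. Write $[F]=\mathbb E[Fe^{\operatorname{tr}DM}]$. Then $\dot P(\phi)=d\,[\tau(WD)]$.

Let $F$ be a non-pure monomial of degree $m$. By cyclicity, $F=\tau(w)G$, where $w$ begins with $M$ or $W$ and ends with $D$, and $G$ is the product of the other factors. We expand

$$0=d^{-2}\sum_X\mathbb E\,\partial_X\big(\operatorname{tr}(Xw)\,G\,e^{\operatorname{tr}DM}\big)$$

using (1). There are three kinds of terms.

*(a) The derivative falls on $w$.* It inserts $X$ just before or just after a letter $M$ or $W$, splitting $w=w'w''$. The sum over $X$ gives

$$\pm\big(d^{-1}\tau(w'^Tw'')-\tau(w')\tau(w'')\big)G .$$

The word $w''$ is never empty, because $w$ ends with $D$. The word $w'$ is empty only for the insertion before the first letter, which gives $(1-1/d)F$. Every other insertion gives a monomial of degree $m$ with one more factor than $F$, together with $1/d$ times a monomial of degree $m$. Here we use that transposing a word reverses it.

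*(b) The derivative falls on $G$.* The second identity in (1) merges two traces. This gives $d^{-2}$ times monomials of degree $m$.

*(c) The derivative falls on the exponential.* This gives $-\frac2d\tau\big(w(DM-MD)\big)G$, which has degree $m+1$.

Collect the values $[F]$ of the non-pure monomials of degree $m$ in a vector $\mathbf x$, whose length does not depend on $d$. We have shown that

$$(I-N-d^{-1}N_d)\,\mathbf x=\mathbf p+d^{-1}\mathbf q .$$

The entries of $\mathbf p$ are bounded combinations of pure values of degree $m$, and those of $\mathbf q$ are bounded combinations of values of degree $m+1$. The matrix $N_d$ is bounded. The matrix $N$ is fixed and nilpotent, because it increases the number of factors, which cannot exceed $2m$. The system therefore has a bounded inverse for large $d$, independent of $z$. Solving it successively for $m=1,\dots,k$ proves (6).

For (7), we may assume that $\phi$ is a test function, since $\operatorname{tr}Q=0$. A pure monomial of degree $m$ has a constant factor $\tau(QA^{l-1})$ with $l\le m$, and this factor vanishes if $l=1$. By Lemma 2 and the bound (5) for the other factors, its term in (6) is at most $Cd^{(3-m)/2}|\tau(QA^{l-1})|\,\|\phi(b)\|_2$. Each term of degree $k+1$ is at most $Cd^{1-k/2}\|\phi(b)\|_2$. ∎

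### D. Paths with prescribed moments

To integrate (7) we need a path along which no moment varies more than necessary. We identify a vector $x\in\mathbb R^d$ with $\operatorname{diag}(x)$ and write $\mathbf m=(m_1,\dots,m_k)$.

**Lemma 4** (Interpolation).

*(i) There is $\epsilon_0=\epsilon_0(k,\eta)>0$ with the following property. Suppose that $x\in[-1,1]^d$, $\operatorname{Han}(x)\succeq\frac\eta2I$ and $\|y-\mathbf m(x)\|<\epsilon_0$. Then there is $x'$ with $\mathbf m(x')=y$ and $\|x'-x\|_\infty\le C\|y-\mathbf m(x)\|$. It is a $C^1$ function of $(x,y)$, with derivative bounded by $C$ in the maximum norms.*

*(ii) Let $A,B$ satisfy Assumption 2 and have equal traces. Their spectra are joined by a piecewise $C^1$ path of diagonal matrices $A_s$, $s\in[0,1]$, with*

$$\|A_s\|\le2,\qquad\|\dot A_s\|\le C,\qquad\mathbf m(A_s)=(1-s)\mathbf m(A)+s\,\mathbf m(B).$$

*In particular, every $A_s$ is regular.*

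*Proof.* (i) Set $x'_i=x_i+\sum_{a=0}^{k-1}\theta_ax_i^a$. At $\theta=0$, the Jacobian of $\theta\mapsto\mathbf m(x')$ is $\operatorname{diag}(1,\dots,k)\operatorname{Han}(x)$, whose inverse has norm at most $2/\eta$. The second derivatives are bounded on the unit ball, uniformly in $d$. The quantitative inverse function theorem gives a unique small solution $\theta$, and implicit differentiation bounds its derivative.

(ii) Let $\lambda,\lambda'$ be the sorted spectra. Split the indices into residue classes modulo a constant $N$. During the $r$-th of $N$ equal time intervals, move the entries of class $r$ linearly from $\lambda$ to $\lambda'$. Call this path $x(s)$.

The function $x^l$ has total variation at most $2$ on $[-1,1]$. Comparing entries within consecutive blocks of $N$ indices shows that the sum of $\lambda_i^l$ over any class is within $4$ of $\frac1N\sum_i\lambda_i^l$. The same holds for $\lambda'$. Therefore

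$$|m_l(x(s))-(1-s)m_l(A)-s\,m_l(B)|\le C(1/N+N/d)\qquad(l\le2k).$$

Choose $N$ large and then $d$ large. Part (i) applies to $x(s)$ with target $(1-s)\mathbf m(A)+s\,\mathbf m(B)$. The correction has size at most one and vanishes at both endpoints, and $\|\dot x\|_\infty\le2N$. Finally, $m_1$ is constant and $m_2$ is affine along the path, so $v(A_s)\ge\eta$. ∎

### E. Hermite statistics

For regular $A$, define

$$y_j=\sqrt{d/(2v)}\,(b_j-m_1),\qquad S=\frac1{\sqrt{k!\,d}}\sum_{j=1}^d\mathrm{He}_k(y_j). \tag{8}$$

The next lemma identifies the leading term of (6). It starts from a Stein identity for eigenfunctions of the Laplacian, an idea used in [21].

**Lemma 5** (Approximate Gaussian duality). *For every test function $\phi$ of $y$,*

$$\Big|\sqrt{k!\,d}\;\operatorname{Cov}(S,\phi(y))-\mathbb E\sum_j\partial_j^k\phi(y)\Big|\le C\|\phi(y)\|_2 . \tag{9}$$

*Moreover, $\operatorname{Var}S=1+O(d^{-1/2})$ and $\mathbb E(S-\mathbb ES)^4\le C$.*

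*Proof.* Subtracting $m_1I$ from $A$ and $\mathbb E\phi$ from $\phi$, we may assume that $m_1=0$ and $\mathbb E\phi=0$. This leaves $y$ and $\Gamma$ unchanged. By (1), $\mathcal LM=2dM$. Hence every smooth $\psi$ satisfies

$$\mathbb E[y_j\psi]=\mathbb E\Big[\partial_j\psi+\sum_l\mathcal E_{jl}\,\partial_l\psi\Big],\qquad\mathcal E=\frac{\Gamma}{4v}-I .$$

In every fixed $L^p$ we have

$$\mathcal E_{jj}=\frac{(M^2)_{jj}-v-b_j^2}{v}=O(d^{-1/2}),\qquad\mathcal E_{jl}=-\frac{M_{jl}^2}{v}=O(d^{-1})\quad(j\ne l).$$

Apply the Stein identity $k$ times, using $\mathrm{He}_p(y)=y\,\mathrm{He}_{p-1}(y)-\mathrm{He}_{p-1}'(y)$. The difference in (9) becomes

$$\sum_{i=0}^{k-1}\mathbb E\Big[\sum_{j,l}\mathrm{He}_{k-1-i}(y_j)\,\mathcal E_{jl}\,\partial_l\partial_j^i\phi+\sum_j\mathrm{He}'_{k-1-i}(y_j)\,\mathcal E_{jj}\,\partial_j^i\phi\Big].$$

In the variable $y$, Lemma 2 reads $|\mathbb E\langle\Theta,\phi^{(m)}\rangle|\le C\|\Theta\|_2\|\phi\|_2$. For $i\ge1$, each of the two inner sums pairs a derivative of $\phi$ with a polynomial tensor whose listed entries occupy distinct positions. These tensors have $L^2$ norm $O(1)$, as required.

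For $i=0$, the terms are $\mathbb E\langle\zeta,\phi'\rangle$ and $\mathbb E[\xi\phi]$, where

$$\zeta_l=\sum_j\mathrm{He}_{k-1}(y_j)\,\mathcal E_{jl},\qquad\xi=\sum_j\mathrm{He}'_{k-1}(y_j)\,\mathcal E_{jj}.$$

We may center both. Indeed, $\mathbb E\phi=0$, and $\mathbb E\zeta$ is a multiple of $\mathbf 1$ by exchangeability.

The summand $j=l$ of $\zeta_l$ has second moment $O(1/d)$. The rest is a function $G(M)$ with

$$\mathbb E\|G'\|_F^2\le C\sum_{j\ne l}\mathbb E\big[d\,\mathrm{He}'_{k-1}(y_j)^2M_{jl}^4+\mathrm{He}_{k-1}(y_j)^2M_{jl}^2\big]\le C .$$

By (2), $\operatorname{Var}\zeta_l\le C/d$, so $\|\zeta-\mathbb E\zeta\|_2\le C$. Next, $\xi$ is a function of the $2d$ variables $M_{jj}$ and $(M^2)_{jj}$, and each partial derivative is $O(1)$ in $L^2$. Thus $\mathbb E\|\nabla\xi\|^2\le Cd$ and $\operatorname{Var}\xi\le C$. This proves (9).

Since $\|\nabla S\|^2\le C\sum_j\mathrm{He}'_k(y_j)^2$, the fourth-moment bound follows from (2). For the variance, apply (9) to $\phi(y)=S(\Pi y)-\mathbb ES$, where $\Pi$ is the orthogonal projection onto $V$. Then $\sum_j\partial_j^k\phi=\sqrt{k!/d}\,\sum_{i,j}(\Pi_{ij})^k$, and the last sum equals $d+O(1)$. ∎

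## IV. Seedless Spectrum Estimation

We now describe what an eavesdropper can compute. Put $\bar A=A-m_1I$ and $\pi_l=\prod_{i=0}^{l-1}(1+2i/d)$. Let $g$ be a standard Gaussian vector. Its length and direction are independent, so

$$\nu_l:=\pi_l\,\mathbb E\big(\sqrt d\,(b_1-m_1)\big)^l$$

is the $l$-th moment of $d^{-1/2}g^T\bar Ag$. The cumulants of this variable are $\kappa_1=0$ and

$$\kappa_l=2^{l-1}(l-1)!\;d^{1-l/2}\,m_l(\bar A)\qquad(l\ge2). \tag{10}$$

Inverting this relation gives the following procedure.

> **Algorithm 1** (Moment estimation without the seed)
>
> **Input:** the messages $b^1,\dots,b^T$ and an order $k$.
>
> 1. Read off $m_1=\frac1d\sum_jb_j^1$.
> 2. For $l\le k$, compute $\hat\nu_l=\frac{\pi_l}{Td}\sum_{t,j}\big(\sqrt d\,(b_j^t-m_1)\big)^l$.
> 3. Convert these moments into cumulants, and solve (10) for the $m_l(\bar A)$.
> 4. Undo the centering by the binomial formula and clip to $[-1,1]$, obtaining $\hat m_2,\dots,\hat m_k$.

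**Lemma 6** (Estimation error). *If $\|A\|\le1$ and $2\le l\le k$, then*

$$\operatorname{Var}\hat\nu_l\le\frac C{Td},\qquad\mathbb E|\hat m_l-m_l(A)|^2\le\frac{Cd^{l-3}}T .$$

*Proof.* Put $w_j=\sqrt d\,(b_j-m_1)$ and $F=\frac1d\sum_jw_j^l$. Then $\mathbb E\|\nabla F\|^2\le\frac Cd\sum_j\mathbb Ew_j^{2l-2}\le C$. The first bound follows from (2) and the independence of the frames.

The $\nu_i$ are bounded, and cumulants are fixed polynomials in moments. On the event $\max_i|\hat\nu_i-\nu_i|\le1$, we therefore have $|\hat m_l-m_l|\le Cd^{l/2-1}\max_i|\hat\nu_i-\nu_i|$. The complementary event has probability at most $C/(Td)$, and on it the error is at most $2$. ∎

## V. Leakage Analysis

In this section we show that the rates of Algorithm 1 cannot be improved. For two matrices with equal traces, define

$$\delta_l=m_l(B)-m_l(A),\qquad\Lambda_k=\max_{2\le l\le k}d^{(3-l)/2}|\delta_l| .$$

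**Theorem 1** (Statistical distance). *If $A$ and $B$ satisfy Assumption 2 and have equal traces, then*

$$c\min\{1,\Lambda_k\}\le\mathsf H(P_A,P_B)\le C\big(\Lambda_k+d^{1-k/2}\big).$$

*Proof.* Follow the path of Lemma 4, along which $\tau(\dot A_sA_s^{l-1})=\delta_l/l$. By (7), every smooth $\phi$ satisfies

$$|\partial_s\mathbb E_s\phi|\le K(\mathbb E_s\phi^2)^{1/2},\qquad K=C(\Lambda_k+d^{1-k/2}).$$

Let $(\psi_i)$ be a finite partition of unity by smooth positive functions, and put $p_i(s)=\mathbb E_s\psi_i$. At a fixed $s$, take $\phi=\sum_i(\dot p_i/p_i)\psi_i$. Jensen's inequality gives $\mathbb E_s\phi^2\le\sum_i\dot p_i^2/p_i$, so the last display gives $\sum_i\dot p_i^2/p_i\le K^2$. Integrating over $s$ yields $\|\sqrt{p(1)}-\sqrt{p(0)}\|\le K/2$.

The Hellinger distance is the supremum of the corresponding quantity over finite Borel partitions. Each such partition can be approximated in $L^1(P_A+P_B)$ by smooth positive ones. This proves the upper bound.

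For the lower bound, suppose that a statistic has variance at most $s^2$ under both laws and that its means differ by $\delta$. Centering it at the midpoint of the means and applying Cauchy–Schwarz gives $|\delta|\le\mathsf H\sqrt{4s^2+\delta^2}$. Apply this to $\hat\nu_l$ with $T=1$. By Lemma 6,

$$\mathsf H\ge c\min\Big\{1,\ \sqrt d\,\max_{l\le k}|\nu_l(A)-\nu_l(B)|\Big\}.$$

By (10) and the binomial formula, $\Lambda_k\le C\sqrt d\,\max_{l\le k}|\nu_l(A)-\nu_l(B)|$. ∎

**Remark 2.** Distinguishing two laws with error probability at most $1/3$ takes $\Theta(\mathsf H^{-2})$ samples. Suppose that the first differing moment has order $k\ge3$ and that $|\delta_k|\ge d^{-1/2}$. Then the eavesdropper needs $\Theta(d^{k-3}/\delta_k^2)$ frames. If the first $k$ moments all agree, the two transcripts have vanishing total variation distance whenever $T=o(d^{k-2})$.

At the critical number of frames, we can compute the best possible performance exactly.

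**Theorem 2** (The optimal eavesdropper). *Fix $k\ge4$, $t>0$ and $\alpha\in(0,1)$, and let $T=\lceil td^{k-3}\rceil$. Let $A,B$ satisfy Assumption 2, with $\delta_l=0$ for $l<k$ and common spectral variance $v$. Define $\sigma\ge0$ by*

$$\sigma^2=t\;\frac{2^{k-2}(k-1)!}{k}\;\frac{\delta_k^2}{v^k}.$$

*As $d\to\infty$, the largest power of a level-$\alpha$ test of $A$ against $B$ is*

$$\Phi\big(\Phi^{-1}(\alpha)+\sigma\big)+o(1),$$

*uniformly over such pairs. This value is attained up to $o(1)$ by thresholding $\sum_{i=1}^TS(b^i)$, with $S$ as in (8).*

*Proof.* Follow the path of Lemma 4. Since $m_1$ and $v$ are constant along it, $S$ is the same statistic for every $s$.

*Step 1: the score.* We have $\tau(\dot A_sA_s^{l-1})=0$ for $l<k$. The only pure monomials that survive in (6) therefore have degree $k$ and equal $(\delta_k/k)\prod_i\tau(D^{p_i})$.

By (5) and Lemma 2, those with at least two factors in $D$ contribute $O(d^{1-k/2})\|\phi\|_2$. So do the monomials of degree $k+1$. What remains is a bounded multiple of $d^{1-k}\,\mathbb E\sum_j\partial_{b_j}^k\phi$. By Lemma 5, there is a number $a_s$ such that, for all smooth $\phi$,

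$$\partial_s\mathbb E_s\phi=a_s\operatorname{Cov}_s(S,\phi)+O(d^{1-k/2})\,\|\phi\|_2 . \tag{11}$$

To identify $a_s$, fix $s$ and take $\phi$ equal to $S$ minus its mean at that value of $s$. The moments of $y_1$ of order below $k$ are constant along the path. Hence (10) gives

$$\partial_s\mathbb E_sS=\sqrt{\frac d{k!}}\;\frac{2^{k-1}(k-1)!\,d^{1-k/2}\,\delta_k}{\pi_k\,(2v)^{k/2}}=:a .$$

Since $\operatorname{Var}_sS=1+O(d^{-1/2})$, we may replace $a_s$ by $a$ in (11). Direct substitution gives $|a|\sqrt T=\sigma+o(1)$. Replacing $S$ by $-S$ if necessary, we assume $a\ge0$.

The Riesz representation theorem now gives a function $r_s$, with $\mathbb E_sr_s=0$ and $\|r_s\|_2\le Cd^{1-k/2}$, such that

$$\partial_s\mathbb E_s\phi=\mathbb E_s\big[\phi\,\big(a(S-\mathbb E_sS)+r_s\big)\big].$$

*Step 2: an arbitrary test.* Put $Y_s=T^{-1/2}\sum_i(S(b^i)-\mathbb E_sS)$. By Lemma 5 and Lyapunov's central limit theorem, the law of $Y_s$ under $A_s$ converges to $\mathcal N(0,1)$ in $W_1$. The convergence is uniform in $s$ and in the pair $A,B$.

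By approximation, it suffices to consider smooth tests $\Psi(b^1,\dots,b^T)\in[0,1]$. Put $p(s)=\mathbb E_s\Psi$. The independent centered remainders $r_s(b^i)$ have a sum of $L^2$ norm $O(d^{-1/2})$. The product rule therefore gives

$$p'(s)=\sigma\,\mathbb E_s[\Psi Y_s]+o(1).$$

The quantity $\mathbb E_s[\Psi Y_s]$ is at most the integral of the quantile function of $Y_s$ over $[1-p(s),1]$. With $\mathcal I=\Phi'\circ\Phi^{-1}$, it follows that

$$p'(s)\le\sigma\,\mathcal I(p(s))+o(1),$$

uniformly in $\Psi$.

Fix $\varepsilon>0$ and let $q(s)=\Phi\big(\Phi^{-1}(\alpha)+\varepsilon+(\sigma+\varepsilon)s\big)$. Then $q'=(\sigma+\varepsilon)\mathcal I(q)$, and $\mathcal I(q)$ is bounded away from zero on $[0,1]$. For large $d$, a function $p$ that starts below $q$ cannot have a first contact with $q$. Hence $p(1)\le q(1)$. Letting $\varepsilon\to0$ proves the bound on the power.

*Step 3: attainment.* Between $s=0$ and $s=1$, the mean of $T^{-1/2}\sum_iS(b^i)$ increases by $a\sqrt T=\sigma+o(1)$. Its fluctuations are asymptotically standard normal at both ends. The level-$\alpha$ threshold test therefore has the stated power. ∎

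The curve in Theorem 2 is the Gaussian trade-off curve of [16], although no noise is added to the messages. The guarantee concerns the specified pair of Hessians, rather than all neighboring datasets.

Our last result concerns averages $\tau(h(A))$. After rescaling, examples include the normalized log-determinant and the normalized trace of the inverse Hessian. Let $E_k(h)$ be the best uniform approximation error of $h$ on $[-1,1]$ by polynomials of degree at most $k$.

**Theorem 3** (Exact minimax risk). *Let $h$ be continuous on $[-1,1]$, let $\gamma>0$ be a non-integer, and let $T=\lceil d^\gamma\rceil$. Under Assumption 1,*

$$\lim_{d\to\infty}\ \inf_{\hat h}\ \sup_{\|A\|\le1}\ \mathbb E\,\big|\hat h(b^1,\dots,b^T)-\tau(h(A))\big|=E_{\lfloor\gamma\rfloor+3}(h).$$

*Proof.* Put $k=\lfloor\gamma\rfloor+3$, so that $k-3<\gamma<k-2$. By Lemma 6, the first $k$ moments can be estimated with uniformly vanishing error. Substituting the estimates into a best approximating polynomial gives risk at most $E_k(h)+o(1)$.

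For the lower bound, assume $E_k(h)>0$. By the Hahn–Banach theorem, there is a signed measure of total variation one that annihilates polynomials of degree at most $k$ and integrates $h$ to $E_k(h)$. Twice its positive and negative parts are probability measures. They have the same first $k$ moments, and their integrals of $h$ differ by $2E_k(h)$.

Mix each with the uniform law on $[-1,1]$, with a small weight $\varepsilon$, and then apply the map $x\mapsto(1-\varepsilon)x$. The moments still agree, and both Hankel matrices are now positive definite. The gap between the integrals tends to $2E_k(h)$ as $\varepsilon\to0$.

Approximate the two measures weakly by spectra of size $d$ in $[-1+\varepsilon,1-\varepsilon]$. By Lemma 4(i), moving each entry of one spectrum by $o(1)$ makes the first $k$ moments agree exactly. The resulting matrices $A,B$ satisfy Assumption 2 with $\eta$ independent of $d$. Theorem 1 gives

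$$\mathsf H(P_A^{\otimes T},P_B^{\otimes T})^2\le T\,\mathsf H(P_A,P_B)^2\le Cd^{\gamma+2-k}\to0 .$$

By Le Cam's two-point inequality, every estimator has maximal risk at least $(1-o(1))$ times half the gap. Letting $\varepsilon\to0$ concludes the proof. ∎

**Corollary 1** (The value of the seed). *Fix a sufficiently small $\epsilon>0$ and let $d\to\infty$. Estimating the spectral distribution with worst-case expected $W_1$ error $\epsilon$ takes $d^{\Theta(1/\epsilon)}$ frames without the seed. With the seed, $\lceil(d+2)\ln(1/\epsilon)\rceil$ frames suffice.*

*Proof.* The theorems of Bernstein and Jackson state that $E_k(|x|)\ge c/k$, and that $E_k(h)\le C/k$ for every $1$-Lipschitz $h$, with absolute constants [20]. The first of these and Theorem 3 give the lower bound.

For the upper bound, use $d^{k-2}$ frames and output a spectrum in $[-1,1]$ whose first $k$ moments are closest to those from Algorithm 1. For $1$-Lipschitz $h$ with $h(0)=0$, the approximating polynomials have coefficients bounded in terms of $k$. The expected $W_1$ error is therefore at most $2C/k+o(1)$.

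With the seed, run the estimator of [1], [2] from $H=0$. The matrices $u_ju_j^T$ are orthonormal, so one frame decreases $\|H-A\|_F^2$ by $\sum_j(u_j^T(H-A)u_j)^2$. This decrease has conditional mean at least $\frac2{d+2}\|H-A\|_F^2$. By the Hoffman–Wielandt inequality, the $W_1$ error is at most $\|H-A\|_F/\sqrt d$. Its mean after $T$ frames is thus at most $e^{-T/(d+2)}$. ∎

## VI. Numerical Illustration

We evaluate Theorem 2 on a classical moment-matching pair. Let $k$ divide $d$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The eigenvalues of $A$ are the $k$ roots of $\mathsf T_k(x)=-1/2$, and those of $B$ are the $k$ roots of $\mathsf T_k(x)=1/2$, each repeated $d/k$ times.

The roots are distinct, so Assumption 2 holds. Newton's identities give $\delta_l=0$ for $l<k$, $\delta_k=2^{1-k}$ and $v=1/2$. Hence $\sigma^2=t\,(k-1)!/k$. Reducing both error probabilities to $5\%$ requires $\sigma=2\Phi^{-1}(0.95)\approx3.29$.

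| First differing moment $k$ | Frames needed without the seed |
|---|---|
| 4 | $\approx7.2\,d$ |
| 5 | $\approx2.3\,d^2$ |
| 6 | $\approx0.54\,d^3$ |
| 8 | $\approx0.017\,d^5$ |

These are values of the limiting formula as $d\to\infty$, not simulation results. By Corollary 1, the server separates each pair in $O(d)$ frames.

## VII. Conclusions

We have quantified what the curvature coefficients of FedZeN disclose when the search directions are secret. They reveal the spectral moments of the Hessian in order, and each moment beyond the third costs a further factor of $d$ in frames. For spread spectra this law holds pair by pair, with an explicit optimal test and a sharp constant. Over all bounded spectra, the eavesdropper's limiting minimax risk is exactly a polynomial approximation error. Two problems remain open: the joint leakage of several clients that share their frames, and the leakage of the full transcript including gradient coefficients and models.
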